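# The Splitting and Similarity Profile of Linear Classifiers in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The expected splitting and similarity profile is computed for linear classifiers on a separable Gaussian sample whose length is proportional to the dimension $d$. We find the exponential rate of the number of predictors with a given number of errors and at most a given connectivity. This yields the exact rate of Vorontsov's bound on the probability of overfitting. For long training and test samples of equal length $l$, connectivity lowers the error guaranteed by the bound from $5.57\,d/l$ to $4.91\,d/l$. We also find the limit distribution of connectivity within a layer. It undergoes a phase transition, and the profile is not separable in the layers that determine the bound.

**Key words:** probability of overfitting, splitting and similarity profile, connectivity, linear classifiers, random cones, large deviations.

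## 1. INTRODUCTION

Vorontsov [1] bounded the probability of overfitting by means of one table attached to a set of predictors, its *splitting and similarity profile*. The entry $\Delta_{mq}$ counts the predictors that make $m$ errors and have $q$ neighbors with one additional error. Two experimental observations accompany the bound [1, 2]. The mean connectivity $q$ of linear classifiers is close to the dimension, and profiles can be nearly separable, $\Delta_{mq}\approx\Delta_m\lambda_q$. Later work in this theory treated model sets and threshold rules [3, 4]. To our knowledge, the profile of linear classifiers has not been computed, so the gain from connectivity has remained unknown for them.

Our aim is to compute the expectation of this profile for a Gaussian sample in high dimension.

The closest results belong to the geometry of random cones. A predictor is a cell of a hyperplane arrangement, and its neighbors correspond to facets. Cover [5] showed that a cell has about $2d$ facets on average when the sample is long. Expected face numbers in the proportional regime were studied in [6, 7]. Kabluchko [8] obtained limit distributions of face numbers when the sample length exceeds $d$ by a constant. These works do not distinguish error levels, while the half-sphere formulas of [9] concern the single level $m=0$. The probability that noisy labels are separable has a sharp threshold [10], and formulas and bounds for it are given in [11]. This probability describes the sizes of the layers, but not the distribution of connectivity in them.

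Our first finding is that the bound is governed by predictors of unusually low connectivity. For long samples split in half, the decisive predictors have $q\approx0.43d$, although the mean connectivity of their layer exceeds $d$.

Our second finding is that there are two kinds of layers. In the lowest layers almost every error vector is realized, and connectivity is nearly as large as possible. Above a critical level, $q/d$ has a nondegenerate limit law that depends on the layer. The dependence disappears when $m/d$ is large, which is consistent with both experimental observations.

Section 3 derives an exact formula by assigning an extreme ray to each cell. Counting cells in this way is a classical device, and the formula is analogous to the products of internal and external angles in [9, 12]. Section 4 expresses connectivity through the Gaussian width of a cell. These tools are then applied to the splitting profile (Section 5), the joint profile (Section 6), the bound (Section 7), and the similarity profile of a layer (Section 8).

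## 2. THE PROFILE OF A SET OF LINEAR CLASSIFIERS

Let the objects $x_1,\dots,x_L$ be independent standard Gaussian vectors in $\mathbb R^d$. Their labels are $y_i=\operatorname{sgn}\langle w^*,x_i\rangle$, where $w^*$ is the first coordinate vector. A linear change of variables reduces any nondegenerate covariance and any $w^*\ne0$ to this case.

Let $A\subseteq\{0,1\}^L$ be the set of error vectors of the classifiers $\operatorname{sgn}\langle w,x\rangle$, where $w$ is orthogonal to no object. Its elements are called *predictors*. The *$m$-th layer* consists of the predictors with $m$ ones. The *connectivity* $q(a)$ is the number of predictors obtained from $a$ by changing one zero to a one. Let $\Delta_{mq}$ count the predictors of the $m$-th layer with connectivity $q$, and put $\Delta_m=\sum_q\Delta_{mq}$.

Split the objects at random into $l$ training and $k=L-l$ test objects. Let $Q_\varepsilon$ be the probability that some predictor makes no training error and at least $\varepsilon k$ test errors. This is the probability of overfitting of pessimistic empirical risk minimization. Theorem 6 of [1] gives $Q_\varepsilon\le B_\varepsilon\le V_\varepsilon$, where

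$$
B_\varepsilon=\sum_{m\ge\varepsilon k}\sum_q\Delta_{mq}\frac{\binom{L-m-q}{l-q}}{\binom Ll},\qquad
V_\varepsilon=\sum_{m\ge\varepsilon k}\Delta_m\frac{\binom{L-m}{l}}{\binom Ll}. \tag{1}
$$

The Vapnik–Chervonenkis-type bound $V_\varepsilon$ uses splitting alone.

Throughout the paper,

$$
d\to\infty,\qquad L/d\to\alpha\in(1,\infty),\qquad m/d\to\beta\in(0,\alpha).
$$

The *rate* of a quantity $x$ is $\lim d^{-1}\ln x$. An event is *negligible* if its probability has rate $-\infty$. For random variables, $o(\cdot)$ is understood in probability. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Fix a binary vector $a$ with $m$ ones. Call the object $i$ *right* if $a_i=0$ and *wrong* otherwise. Let $Z$ be the matrix with independent rows

$$
z_i=(-1)^{a_i}y_ix_i=(v_i,g_i).
$$

Here $g_i$ is standard Gaussian in $\mathbb R^{d-1}$. The number $v_i$ is an independent normal variable, conditioned to be positive for right objects and negative for wrong ones. Almost surely all square submatrices of $Z$ are nonsingular, which we assume from now on.

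Put $\mathcal K=\{u:Zu\ge0\}$. By general position, $a\in A$ if and only if $\mathcal K\ne\{0\}$. Call an object *essential* if its inequality defines a facet of $\mathcal K$. Then $q(a)$ is the number of essential right objects, and

$$
\mathsf E\Delta_{mq}=\binom Lm\mathsf P[a\in A,\ q(a)=q]. \tag{2}
$$

## 3. BASES OF AN ERROR VECTOR

Append further independent Gaussian columns to $Z$. Let $\mathcal K_j\subseteq\mathbb R^j$ be the cone defined by the first $j$ columns. We pad vectors with zeros when necessary. Since $0<m<L$, we have $\mathcal K_0=\mathcal K_1=\{0\}\ne\mathcal K_L$.

Let $s$ be the least integer such that $s\equiv d-1\pmod 2$ and $\mathcal K_{s+1}\ne\{0\}$. Then $1\le s\le L$, and $a\in A$ if and only if $s\le d-1$.

A *basis of size $j$* is a pair $(S,w)$, where $S$ is a set of $j$ objects and $w\in\mathbb R^{j+1}$ is a unit vector, such that

(i) the first $j-1$ coordinates of $\sum_{i\in S}\lambda_iz_i$ vanish for some strictly positive coefficients $\lambda_i$;

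(ii) $\langle z_i,w\rangle=0$ for $i\in S$, and $\langle z_i,w\rangle>0$ for $i\notin S$.

**Lemma 1.** *Let $1\le j\le L$. There are exactly two bases of size $j$ if $\mathcal K_{j-1}=\{0\}\ne\mathcal K_{j+1}$, and none otherwise.*

**Proof.** Suppose a basis exists. Then (ii) gives $\mathcal K_{j+1}\neq\{0\}$. By (i), every vector of $\mathcal K_{j-1}$ is orthogonal to $j$ rows and is therefore zero.

For the converse, keep $j+1$ columns and project $\mathcal K_{j+1}$ onto the last two coordinates. The image is a polyhedral cone with nonempty interior. By the theorems of Gordan and Carathéodory, some $j$ rows satisfy (i), so the image lies in a half-plane. It thus has two boundary rays.

Take one of these rays, with inner normal $c$. By Farkas' lemma, $(0,c)$ is a nonnegative combination of rows. General position requires at least $j$ positive coefficients. The corresponding rows vanish on the preimage of the ray in $\mathcal K_{j+1}$, which is nonzero. Hence there are exactly $j$ such rows, the preimage is spanned by one unit vector $w$, and no other row vanishes on $w$. This gives a basis. Every basis arises in this way, since the projection of its vector $w$ is nonzero and lies on the supporting line supplied by (i). ∎

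Choose one of the two bases of size $s$ by a fair coin. Let $\theta$ be the angle between $w$ and $w^*$. The *type* $N=(N_1,N_2,N_3,N_4)$ lists the numbers of right objects in $S$, wrong objects in $S$, right objects outside $S$, and wrong objects outside $S$. Thus $N_1+N_2=s$ and $N_2+N_4=m$. If $a\in A$, all objects of $S$ are essential, so

$$
q(a)\ge N_1. \tag{3}
$$

**Theorem 1.** *Let $J(N_1,N_2)$ be the probability of* (i) *for a fixed set of $N_1$ right and $N_2$ wrong objects. For every possible type $N$, we have $\binom Lm\mathsf P[\text{type }N,\ \theta\in d\theta]=W(N,\theta)\,d\theta$, where*

$$
W(N,\theta)=\frac{L!}{N_1!N_2!N_3!N_4!}\,J(N_1,N_2)\,\frac{\sin^{s-1}\theta}{\int_0^\pi\sin^{s-1}t\,dt}\Bigl(1-\frac\theta\pi\Bigr)^{N_3}\Bigl(\frac\theta\pi\Bigr)^{N_4}. \tag{4}
$$

*Given $S$, its rows, and $w$, the remaining rows are independent, and each is conditioned on $\langle z_i,w\rangle>0$.*

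**Proof.** Fix $S$, and let $w\in\mathbb R^{s+1}$ be a unit normal to its rows, taken with a random sign. By Lemma 1, it suffices to restrict this experiment to the events (i) and (ii), and then to sum over $S$. If $s=1$, then (i) always holds and $w$ is uniform on the circle.

Let $s\ge2$. Write the submatrix of rows in $S$ as $Z_S=[v\,|\,G]$, and put $\hat v=v/|v|$. Let $\tilde G$ consist of the projections of the columns of $G$ onto $v^\perp$, written in an orthonormal basis depending only on $\hat v$. Then $\hat v$, $|v|$, $G^T\hat v$, and $\tilde G$ are independent, and the last two are standard Gaussian.

Let $\lambda\in v^\perp$ be a unit vector orthogonal to the first $s-2$ projected columns. Condition (i) says that $\lambda$ or $-\lambda$ is positive. The law of $\tilde G$ is invariant under left rotations. Hence, given $v$, $G^T\hat v$, and $\tilde G^T\tilde G$, the line $\mathbb R\lambda$ is uniform in $v^\perp$.

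Next, $w=(\cos\theta,\hat u\sin\theta)$, where $\hat u$ is a unit null vector of the first $s$ columns of $\tilde G$, and

$$
\cot\theta=-\langle G^T\hat v,\hat u\rangle/|v|.
$$

Given $\hat v$ and $\tilde G$, this is a normal variable divided by an independent $\chi_s$ variable. So $\theta$ has density proportional to $\sin^{s-1}\theta$, and

$$
\text{the event (i), the angle }\theta\text{, and the matrix }\tilde G^T\tilde G\text{ are independent.} \tag{5}
$$

Finally, a row outside $S$ satisfies (ii) with probability $1-\theta/\pi$ if it is right and $\theta/\pi$ if it is wrong. ∎

For $\psi\in(0,\pi)$, $\theta\in[0,\pi]$, and $n\in[0,\infty)^4$ with $\sum n_i=\alpha$, define

$$
b_1=\frac{\psi\sin\theta}{\pi\sin\psi},\quad b_2=\frac{(\pi-\psi)\sin\theta}{\pi\sin\psi},\quad b_3=1-\frac\theta\pi,\quad b_4=\frac\theta\pi,\qquad
F(n,\psi,\theta)=\sum_{i:\,n_i>0}n_i\ln\frac{\alpha b_i}{n_i}.
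$$

The answers will be expressed through the function

$$
h(\beta,\sigma)=\inf_\psi\,\sup_\theta F\bigl((\sigma,\ 1-\sigma,\ \alpha-\beta-\sigma,\ \beta+\sigma-1),\psi,\theta\bigr), \tag{6}
$$

defined when the four entries are nonnegative. The variables $\psi$ and $\theta$ separate in $F$. Apart from the continuous entropy term, $h$ is the sum of a finite infimum and a finite supremum of affine functions on a polygon. It is therefore continuous.

**Lemma 2.** *Let $N/d\to n$ and $\theta\to\theta_0\in[0,\pi]$.*

(a) *For every $\psi$, we have $\limsup d^{-1}\ln W(N,\theta)\le F(n,\psi,\theta_0)$.*

(b) *Suppose that all $n_i>0$ and $0<\theta_0<\pi$. Then $F(n,\cdot,\theta_0)$ has a unique stationary point $\psi$, which is its minimum. The rate of $W(N,\theta)$ is $F(n,\psi,\theta_0)$, and*

$$
\frac{W\bigl((N_1-2,N_2,N_3+2,N_4),\theta\bigr)}{W(N,\theta)}\to\Bigl(\frac{n_1b_3}{n_3b_1}\Bigr)^2. \tag{7}
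$$

**Proof.** For $s=1$ we have $J=1$, so let $s\ge2$. Take an independent standard Gaussian vector $\ell\in\mathbb R^s$. Let $f$ be the density of $\langle\ell,v\rangle$ given $\ell>0$. This variable is a sum of $N_1$ copies of $Y$ and $N_2$ copies of $-Y$, all independent, where $Y$ is the absolute value of a product of two independent standard normal variables.

Compute at zero the density of $\langle\ell,v\rangle$ on the event $\ell>0$, conditioning first on $|v|$. This gives

$$
2^{-s}f(0)=\frac{\mathsf E\chi_s^{-1}}{\sqrt{2\pi}}\cdot\frac{J(N_1,N_2)}2.
$$

A Gaussian integral over a wedge gives $\mathsf Ee^{-Y\cos\psi}=2\psi/(\pi\sin\psi)$. Let $f_\psi(x)$ be the probability density proportional to $e^{-x\cos\psi}f(x)$. Then

$$
J(N_1,N_2)=\frac{2\sqrt{2\pi}}{\mathsf E\chi_s^{-1}}\,f_\psi(0)\Bigl(\frac{\psi}{\pi\sin\psi}\Bigr)^{N_1}\Bigl(\frac{\pi-\psi}{\pi\sin\psi}\Bigr)^{N_2}. \tag{8}
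$$

The first factor is asymptotic to $2\sqrt{2\pi s}$. The density of $Y$ is the Bessel function $2K_0(x)/\pi$, so the tilted summands have square-integrable densities. Consequently $f_\psi(0)$ is bounded for fixed $\psi$. Part (a) follows from (4), (8), and Stirling's formula. The powers of $\sin\theta$, $b_3$, and $b_4$ whose exponents are $o(d)$ are simply bounded by one.

For (b), regard $F$ as a function of $\cos\psi$. Up to a constant, it is a positive combination of the cumulant generating functions of $Y$ and $-Y$. It is strictly convex and tends to infinity at both ends of $(-1,1)$. This proves the claim about $\psi$.

Now use (8) with the tilt that makes the mean of the sum zero. These tilts converge to $\psi$. After two copies of $Y$ are deleted, the mean is $O(1)$. The local limit theorem for densities [13, Ch. VII] applies uniformly for tilts in a compact set. It shows that the two values of $f_\psi(0)$ are asymptotically equal and of order $s^{-1/2}$. This gives the rate, and also $J(N_1-2,N_2)/J(N_1,N_2)\to(\pi\sin\psi/\psi)^2$. Substitution in (4) proves (7). ∎

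## 4. CONNECTIVITY AND GAUSSIAN WIDTH

In this section $Z$ has $d$ columns, $0\le d-1-s=O(1)$, and $N/d\to n$ with all $n_i>0$. The *Gaussian width* of a bounded set $T$ is $\omega(T)=\mathsf E_g\sup_{u\in T}\langle g,u\rangle$, where $g$ is standard Gaussian.

Keep the notation from the proof of Theorem 1, with $\lambda>0$ when (i) holds. Let $\tilde G_0$ consist of the first $s-2$ columns of $\tilde G$, and put $\zeta=|Z_S^T\lambda|$. The variable $\zeta$ has the $\chi_{d-s+1}$ law and is independent of $\tilde G_0$. Both $\zeta$ and the singular values of $\tilde G_0$ are functions of $\tilde G^T\tilde G$. By (5), conditioning on the basis set and on $\theta$ does not change their joint law.

Fix a set $S$ of type $N$ and a nondegenerate compact interval $I\subset(0,\pi)$. Let $\mathsf P^*$ be the law conditioned on the following event: the basis set is $S$, $\theta\in I$, and $\zeta\le\zeta_0$. Here either $\zeta_0=\infty$, or $\zeta_0=e^{-3\eta d}$ with a fixed $\eta>0$.

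By Lemma 2, this event has probability at least $e^{-Cd}$ for some constant $C$. The same holds if we start from an unconditioned Gaussian matrix and include the signs of the $v_i$ in the event. In that unconditioned model, $\mathbb R\lambda$ is a uniform line in $\mathbb R^s$.

**Lemma 3.** *Let $T=\{u:|u|\le1,\ Z_Su\ge0\}$. Under $\mathsf P^*$ we have $\omega(T)=o(\sqrt d)$. If $\zeta_0=e^{-3\eta d}$, then with probability tending to one $T$ lies within distance $e^{-\eta d}$ of a subspace of bounded dimension.*

**Proof.** Every $u\in T$ satisfies

$$
Z_Su\ge0,\qquad\langle\lambda,Z_Su\rangle\le\zeta. \tag{9}
$$

For $x>0$, let $\Pi_x$ project onto the eigenvectors of $Z_S^TZ_S$ with eigenvalues below $x^2$. Then $u=\Pi_xu+R_xZ_Su$ for a matrix $R_x$ of norm at most $1/x$. By the minimax principle, the rank of $\Pi_x$ is at most $d-s+2$ plus the number of singular values of $\tilde G_0$ below $x$.

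Let $S_0=\{i:|\lambda_i|<d^{-3/4}\}$. In the unconditioned model, write $\lambda=\ell/|\ell|$ with $\ell$ Gaussian. If $|S_0|\ge cd$ for a fixed $c>0$, then either $|\ell|>d^{5/8}$ or at least $cd$ coordinates of $\ell$ are smaller than $d^{-1/8}$ in absolute value. Both events are negligible. Hence $|S_0|=o(d)$ under $\mathsf P^*$. In the same way, the Gaussian tail bound for the operator norm gives $\|Z_S\|=O(\sqrt d)$ under $\mathsf P^*$.

Take $x=c\sqrt d$. By the Marchenko–Pastur law for the $(s-1)\times(s-2)$ Gaussian matrix $\tilde G_0$, the rank of $\Pi_x$ is at most $cd$ with probability tending to one. The coordinates of $R_x^Tg$ have variance at most $x^{-2}$. Use (9) on the coordinates outside $S_0$, and the Cauchy–Schwarz inequality on $S_0$. We obtain

$$
\omega(T)\le\sqrt{cd}+\frac{\zeta d^{3/4}\sqrt{2\ln 2d}+\sqrt{|S_0|}\,\|Z_S\|}{c\sqrt d}=\sqrt{cd}+o(\sqrt d).
$$

As $c$ is arbitrary, the first assertion follows.

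For the second, fix an integer $j>2C/\eta$. In the unconditioned model, the probability that $j$ coordinates of $\lambda$ are smaller than $e^{-\eta d}$ in absolute value is at most $d^{O(1)}e^{-j\eta d}$. So, with $\mathsf P^*$-probability tending to one, there are fewer than $j$ such coordinates. By (9), $Z_ST$ then lies within $e^{-2\eta d}$ of a $j$-dimensional coordinate subspace.

Take $x=e^{-\eta d}$. The least singular value of $\tilde G_0$ exceeds $d^{-2}$ with probability tending to one, so $\Pi_x$ has bounded rank. The identity $u=\Pi_xu+R_xZ_Su$ finishes the proof. ∎

Let $K$ be the set of unit vectors of $\mathcal K$, and put $\rho=\omega(K)$. By Theorem 1, for a right object outside $S$ the variable $\xi_i=\langle z_i,w\rangle$ has the distribution function

$$
\Psi_\theta(x)=\frac{2\pi}{\pi-\theta}\int_0^x\varphi(y)\,\Phi(y\cot\theta)\,dy.
$$

**Lemma 4.** *Under $\mathsf P^*$ we have $\sup_{u\in K}|u-w|=o(1)$ and*

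$$
q(a)/d=n_1+n_3\Psi_\theta(\rho)+o(1). \tag{10}
$$

*If $\zeta_0=e^{-3\eta d}$, then $q(a)/d=n_1+o(1)$.*

**Proof.** Condition on $Z_S$ and $w$. Each remaining row has a standard Gaussian component orthogonal to the plane of $w$ and $w^*$. Its component in that plane is independent of this one and has mean square norm $2$.

Fix a right object $j\notin S$. Let $K_j\supseteq K$ be the set of unit vectors satisfying all the inequalities except the $j$-th. The function

$$
D(u)=\sum_{i\notin S\cup\{j\}}\max\{0,-\langle z_i,u\rangle\}
$$

vanishes on $K_j$. A right row and a wrong row are conditioned to complementary parts of the half-space $\langle z,w\rangle>0$. On its own part, each has density at least twice the Gaussian density. Integration over this half-space gives, for unit $u$,

$$
\mathsf ED(u)\ge\min\{N_3-1,N_4\}\,\frac{1-\langle u,w\rangle}{\sqrt{2\pi}}.
$$

Symmetrization and the contraction inequality [14] give

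$$
\mathsf E\sup_{u\in T}\bigl(\mathsf ED(u)-D(u)\bigr)\le2\sqrt L\,\bigl(\omega(T)+\sqrt2\bigr)=o(d).
$$

Since $K_j\subseteq T$, it follows that $\delta=\sup_{u\in K_j}|u-w|=o(1)$.

Put $\rho_j=\omega(K_j)$, and let $g$ be an independent Gaussian vector. By the Gaussian Poincaré inequality, the suprema of $\langle g,u-w\rangle$ over $K_j$ and over $K$ have conditional variance at most $\delta^2$. So they equal $\rho_j+o(1)$ and $\rho+o(1)$, respectively.

The maximizer $u_g\in K_j$ is independent of $z_j$. Hence $\langle z_j,u_g\rangle=\xi_j+o(1)$, which is positive with probability tending to one. In that case $u_g\in K$, and the two suprema coincide. Therefore $\rho_j=\rho+o(1)$.

The row $z_j$ is independent of $K_j$. It differs from a standard Gaussian vector by a vector that is bounded in probability. Thus

$$
\min_{u\in K_j}\langle z_j,u\rangle=\xi_j-\rho_j+o(1).
$$

The object $j$ is essential exactly when this minimum is negative. The variable $\xi_j$ has bounded density and is independent of $\rho_j$. So the events "$j$ is essential" and "$\xi_j<\rho$" differ with probability $o(1)$.

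By exchangeability, these events disagree for only $o(d)$ objects. The Glivenko–Cantelli theorem is uniform in the threshold, so it applies to the random threshold $\rho$. Adding the $N_1$ right objects of $S$, we get (10).

If $\zeta_0=e^{-3\eta d}$, Lemma 3 gives $\rho\le O(\delta)+2\sqrt d\,e^{-\eta d}=o(1)$. ∎

## 5. THE SPLITTING PROFILE

For a parameter $\tau\in(0,1)$, put $p(\theta)=\tau+p'\theta$, where $p'=(1-2\tau)/\pi$. Let $\psi_\tau$ minimize $p(\psi)/\sin\psi$, and let $\theta_\tau$ maximize $(1-p(\theta))^{\alpha-1}\sin\theta$. They are the unique solutions in $(0,\pi)$ of

$$
p(\psi_\tau)\cot\psi_\tau=p',\qquad(1-p(\theta_\tau))\cot\theta_\tau=(\alpha-1)p'. \tag{11}
$$

Define a vector $n^\tau$ and a number $r$ by

$$
n_1^\tau=1-n_2^\tau=\frac{(1-\tau)\psi_\tau}{\pi p(\psi_\tau)},\qquad
n_4^\tau=\alpha-1-n_3^\tau=\frac{(\alpha-1)\tau\theta_\tau}{\pi(1-p(\theta_\tau))},\qquad
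r=\frac{(1-p(\theta_\tau))\sin\psi_\tau}{(\alpha-1)p(\psi_\tau)\sin\theta_\tau}.
$$

By (11), $r\cos\theta_\tau=\cos\psi_\tau$.

Evaluate $\alpha p(\psi_\tau)$ at $\tau=\beta/\alpha$. Call the layer *saturated* if this number is less than $1$, and *thin* if it is greater than $1$. The boundary is the analogue, for flipped labels, of the separability threshold in [10].

**Lemma 5.** *For a thin layer there is $\tau\in(0,1)$ such that $n_2^\tau+n_4^\tau=\beta$ and $r<1$.*

**Proof.** The substitution $\tau\mapsto1-\tau$ replaces both angles by their supplements, so we may assume $\beta\le\alpha/2$. For $\tau<1/2$ both angles are acute, and $\tan\psi_\tau-\psi_\tau=\tau/p'$. Hence $p(\psi_\tau)$ increases from $0$ to $1/2$ as $\tau$ runs over $(0,1/2]$. Thinness therefore means that $\alpha>2$ and $\beta>\alpha\tau_0$, where $\tau_0$ solves $\alpha p(\psi_\tau)=1$.

For $\tau<1/2$, the function $\cot\theta-(\alpha-1)p'/(1-p(\theta))$ decreases and vanishes at $\theta_\tau$. At $\psi_\tau$ it has the sign of $1-\alpha p(\psi_\tau)$. Thus $\theta_\tau=\psi_\tau$ at $\tau_0$. For $\tau_0<\tau<1/2$ we get $\theta_\tau<\psi_\tau$, and so $r<1$. At $\tau=1/2$ we have $r=1/(\alpha-1)<1$.

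The continuous function $n_2^\tau+n_4^\tau$ equals $\alpha\tau_0$ at $\tau_0$ and $\alpha/2$ at $1/2$. So it takes the value $\beta$ on $(\tau_0,1/2]$. ∎

For a thin layer, $\tau$ will denote the parameter from Lemma 5.

**Theorem 2.** *For a saturated layer, $\mathsf E\Delta_m\sim\binom Lm$. For a thin layer, the rate of $\mathsf E\Delta_m$ is $\max_\sigma h(\beta,\sigma)=h(\beta,n_1^\tau)$. In the thin case, conditionally on $a\in A$, we have $N/d\to n^\tau$ and $\theta\to\theta_\tau$ in probability, and*

$$
\mathsf P[s\le d-1-2j\mid a\in A]\to r^{2j},\qquad j=0,1,\dots \tag{12}
$$

**Proof.** For positive weights $t_1,\dots,t_4$, the log-sum inequality gives

$$
F(n,\psi,\theta)\le\alpha\ln H(\theta)-\sum_in_i\ln t_i,\qquad H(\theta)=\sum_it_ib_i. \tag{13}
$$

Equality holds exactly when $n_i=\alpha t_ib_i/H(\theta)$ for all $i$. Recall that $n_2+n_4=\beta$.

For a saturated layer, take $\tau=\beta/\alpha$, $\psi=\psi_\tau$, and $t=(1-\tau,\tau,1-\tau,\tau)$. Then $-\sum n_i\ln t_i$ is the rate of $\binom Lm$, and

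$$
H(\theta)=p(\psi_\tau)\frac{\sin\theta}{\sin\psi_\tau}+1-p(\theta).
$$

This function is strictly concave. By (11), its maximum is $H(\psi_\tau)=1$. So $F$ reaches the rate of $\binom Lm$ only if $n_1+n_2=\alpha p(\psi_\tau)<1$. Lemma 2(a) and compactness give $\mathsf P[s\ge d]\to0$.

For a thin layer, take $\psi=\psi_\tau$ and $t=((1-\tau)r,\tau r,1-\tau,\tau)$. Now

$$
H(\theta)=\frac{1-p(\theta_\tau)}{\alpha-1}\cdot\frac{\sin\theta}{\sin\theta_\tau}+1-p(\theta),
$$

and by (11) its unique maximum is at $\theta_\tau$. The last term in the first formula of (13) is a constant plus $(n_1+n_2)\ln(1/r)$. Since $r<1$, the function $F(\cdot,\psi_\tau,\cdot)$ has a unique maximum on the set $n_1+n_2\le1$. It is attained at $(n^\tau,\theta_\tau)$, where (13) is an equality.

At that point $\partial F/\partial\psi=p'/p(\psi_\tau)-\cot\psi_\tau=0$. So Lemma 2(b) supplies a lower bound matching Lemma 2(a). This proves the assertions on the rate and on convergence in probability.

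Finally, at that point $n_1b_3/(n_3b_1)=t_1/t_3=r$. Fix $N_2$ and $\theta$ near their limiting values. By (7), decreasing $s$ by two multiplies $W$ by a factor that is uniformly close to $r^2$ in a small neighborhood of the maximum. The complement of this neighborhood has vanishing conditional probability. Summing the geometric series gives (12). ∎

## 6. PREDICTORS OF LOW CONNECTIVITY

The weights in $B_\varepsilon$ decrease exponentially in $q$. To evaluate the bound, we must therefore count predictors of low connectivity even when they are exponentially rare in their layer. The next theorem covers all layers, including the saturated ones.

**Theorem 3.** *Let $\max\{0,1-\beta\}<\gamma<\alpha-\beta$. Then*

$$
\lim\frac1d\ln\mathsf E\sum_{q\le\gamma d}\Delta_{mq}=\max\bigl\{h(\beta,\sigma):\ \max\{0,1-\beta\}\le\sigma\le\min\{1,\gamma\}\bigr\}. \tag{14}
$$

**Proof.** *Lower bound.* Fix $\sigma$ in the interior of the stated interval. Take types with $s=d-1$ and $N_1/d\to\sigma$, and let $I$ contain the maximizing angle in (6). By Lemma 2(b), $\int_IW(N,\theta)\,d\theta$ has rate $h(\beta,\sigma)$.

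Given the basis set and $\theta$, the variable $\zeta$ has the $\chi_2$ law. So the event $\zeta\le e^{-3\eta d}$ has conditional probability of rate $-6\eta$. On this event, Lemma 4 gives $q(a)/d\to\sigma<\gamma$. By (2), the lower limit in (14) is at least $h(\beta,\sigma)-6\eta$. Let $\eta\to0$ and use the continuity of $h$.

*Upper bound.* If $a\in A$ and $q(a)\le\gamma d$, a positive fraction of the objects are right and inessential. Let $(\bar v,\bar g)$ be the mean of the wrong rows. For each fixed $c>0$, the following events are negligible:

- at least $cd$ of the $v_i$ exceed $\ln d$;
- $|\bar g|>\ln d$;
- $|\bar v|<1/\ln d$, which forces $|v_i|<2/\ln d$ for half of the wrong rows.

At the cost of a factor $L$, we may thus fix a right inessential object $j$ with $v_j\le\ln d$. We may also assume that the vector $f=v_j\bar g/|\bar v|$ satisfies $|f|\le\ln^3d$.

Let $\mathcal K'$ be the cone of the other $L-1$ rows. Let $\mathcal G$ be the event that $\mathcal K'$ is nonzero and has at most $\gamma d$ essential right objects. Since $j$ is inessential, $\mathcal K'=\mathcal K$, and $\mathcal G$ holds. Both $z_j$ and $(\bar v,\bar g)$ lie in the dual cone of $\mathcal K'$. So does their positive combination

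$$
z_j+\frac{v_j}{|\bar v|}(\bar v,\bar g)=(0,\ g_j+f).
$$

Condition on $v_j$ and the other rows, and let $M$ be the set of all $g$ such that $(0,g)$ lies in the dual cone. Apply the Gaussian shift formula on the half-space $\langle g,f\rangle\le|f|d^{2/3}$. For large $d$ it gives

$$
\mathsf P[g_j+f\in M]\le e^{|f|d^{2/3}}\,\mathsf P[g_j\in M]+e^{-d^{4/3}/3}.
$$

Up to a factor $e^{o(d)}$ and a negligible term, it remains to bound $\mathsf P[\mathcal G,\ g_j\in M]$.

The law of the rows and the event $\mathcal G$ are invariant under rotations fixing $w^*$. We may therefore replace $(0,g_j)$ by the last coordinate vector. The condition becomes $u_d\ge0$ on $\mathcal K'$. It implies $\mathcal K'_{d-1}=\{0\}$, since otherwise a strictly feasible point with $u_d=0$ could be perturbed to one with $u_d<0$.

So the reduced system has $s=d-1$, and (3) gives $N_1\le\gamma d$. Theorem 1 and Lemma 2(a), applied to $L-1$ objects, now yield the upper bound in (14). ∎

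## 7. THE BOUND ON THE PROBABILITY OF OVERFITTING

Let $k/d\to\kappa\in(0,\alpha)$, and put $\mathcal H(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. The weight of $\Delta_{mq}$ in $B_\varepsilon$ vanishes unless $m\le k$ and $q\le l$, and it is nonincreasing in $q$. For $m/d\to\beta$ and $q/d\to\sigma$, a nonzero weight has rate

$$
\phi(\beta,\sigma)=\mathcal H(\alpha-\kappa-\sigma,\ \kappa-\beta)-\mathcal H(\alpha-\kappa,\ \kappa).
$$

If the layer $m=k$ is saturated, then by Theorem 2 there is, with probability tending to one, a predictor that errs exactly on the test sample. In that case $\mathsf EQ_\varepsilon\to1$. So we consider the thin case.

**Theorem 4.** *Let $\varepsilon\in(0,1)$, and let the layer $m=k$ be thin. Then*

$$
\lim\frac1d\ln\mathsf EB_\varepsilon=\max\bigl[h(\beta,\sigma)+\phi(\beta,\sigma)\bigr], \tag{15}
$$

*where the maximum is over $\varepsilon\kappa\le\beta\le\kappa$ and $\max\{0,1-\beta\}\le\sigma\le\min\{1,\alpha-\kappa\}$.*

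**Proof.** The domain is a convex polygon with nonempty interior. At an interior point, apply Theorem 3 with $\gamma=\sigma$ and use the monotonicity of the weights. By continuity, this proves the lower bound.

The sum has polynomially many terms, so for the upper bound it suffices to estimate the largest one. Pass to a subsequence on which its indices satisfy $m/d\to\beta$ and $q/d\to\gamma\le\alpha-\kappa$. A pointed full-dimensional cone has at least $d$ facets, so $\beta+\gamma\ge1$.

If $\gamma<\alpha-\beta$, apply Theorem 3 with thresholds decreasing to $\gamma$. Otherwise $\beta=\kappa$ and $\gamma=\alpha-\kappa$, and we apply Theorem 2. In both cases the upper rate of $\mathsf E\Delta_{mq}$ is at most $h(\beta,\sigma)$ for some $\sigma\le\gamma$ in the domain. It remains to note that $\phi(\beta,\gamma)\le\phi(\beta,\sigma)$. ∎

Now let $l=k$, so that $d/l\to2/\alpha$. Denote by $\varepsilon_B(\alpha)$ the infimum of all $\varepsilon$ for which $\mathsf EB_\varepsilon\to0$. Define $\varepsilon_V(\alpha)$ in the same way from $V_\varepsilon$. For $0\le\sigma\le1$ and $\beta+\sigma\ge1$, put

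$$
h_\infty(\beta,\sigma)=\mathcal H(\beta+\sigma-1,1)+\mathcal H(\sigma,1-\sigma)+\inf_{0<\psi<\pi}\ln\frac{\psi^\sigma(\pi-\psi)^{1-\sigma}}{\sin\psi}.
$$

**Theorem 5.** *As $\alpha\to\infty$, we have $\varepsilon_B\sim2c_B/\alpha$ and $\varepsilon_V\sim2c_V/\alpha$, where*

$$
\begin{aligned}
c_B&=\max\{\beta:\ h_\infty(\beta,\sigma)\ge(\beta+\sigma)\ln2\ \text{ for some }\sigma\},\\
c_V&=\max\{\beta:\ h_\infty(\beta,\sigma)\ge\beta\ln2\ \text{ for some }\sigma\}.
\end{aligned}
$$

**Proof.** Put $y=\beta+\sigma$. In (6), use $\sin\theta\le\theta$ for an upper bound and the choice $\theta=\pi y/\alpha$ for a lower bound. This gives

$$
h_\infty+\ln\frac{\sin(\pi y/\alpha)}{\pi y/\alpha}\le h\le h_\infty.
$$

So $h\to h_\infty$ uniformly on bounded sets. Likewise $\phi(\beta,\sigma)\to-y\ln2$. For every $\alpha$ we have $\phi\le-\beta\ln2$, while $h_\infty=O(\ln\beta)$ as $\beta\to\infty$. Hence large values of $\beta$ give negative rates, uniformly in $\alpha$.

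The point $(\beta,\sigma)=(5/2,1/2)$ satisfies both defining inequalities, so $c_B,c_V>2$. For $y>2$, the function $h_\infty-\beta\ln2$ strictly decreases in $\beta$. Thus the limit of $h+\phi$ is negative whenever $\beta>c_B$, and is positive at some points with $\beta$ arbitrarily close to $c_B$. The assertion on $\varepsilon_B$ follows from (15).

For $\alpha>2$, all layers with $1\le\beta\le\alpha/2$ are thin, because $p(\psi_\tau)>\tau$ for $\tau<1/2$. So, for $\varepsilon\kappa\ge1$, Theorem 2 shows that the rate of $\mathsf EV_\varepsilon$ is given by (15) with $\phi(\beta,0)$ in place of $\phi(\beta,\sigma)$. The same argument applies. ∎

Numerical evaluation gives $c_B\approx4.91$, attained at $\sigma\approx0.43$, and $c_V\approx5.57$. For long samples, connectivity thus improves the guaranteed error by about 12%.

## 8. THE SIMILARITY PROFILE OF A LAYER

The similarity profile of the $m$-th layer is the distribution $q\mapsto\mathsf E\Delta_{mq}/\mathsf E\Delta_m$. By (2), it is the law of $q(a)$ given $a\in A$. Separability of the expected profile would mean that this law does not depend on $m$.

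**Theorem 6.** *In a saturated layer, $q/d\to\alpha-\beta$ in probability. In a thin layer, $q/d$ converges in distribution to*

$$
n_1^\tau+n_3^\tau\,\Psi_{\theta_\tau}(R),\qquad R=r\sin\theta_\tau\sqrt{\frac{2\mathcal E}{1-r^2}}, \tag{16}
$$

*where $\mathcal E$ is a standard exponential variable. The mean of $q/d$ in a thin layer tends to $(1-\tau)/p(\psi_\tau)$.*

**Proof.** In the saturated case, apply Theorem 2 to the layers $m$ and $m+1$. Each of the $L-m$ vectors obtained by adding an error to $a$ belongs to $A$ with probability tending to one. This proves the first assertion.

In the thin case, condition on $a\in A$. By Theorem 2, the difference $d-s$ is bounded in probability, and Lemma 4 applies with $\zeta_0=\infty$. So it suffices to show that $\rho$ converges in law to $R$.

Fix $j\ge1$. Let $\Gamma$ be an independent $2j\times d$ matrix whose first column is zero and whose other entries are standard Gaussian. The event in (12) is $\mathcal K_{d-2j}\ne\{0\}$. By invariance under rotations fixing $w^*$, it has the same probability as $\mathcal K\cap\ker\Gamma\ne\{0\}$.

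Since $\mathcal K$ is pointed, the latter event means that $0\in\operatorname{conv}\Gamma K$. Equivalently,

$$
\langle y,\Gamma w\rangle+U(y)\ge0\ \text{ for all unit }y,\qquad U(y)=\max_{u\in K}\langle y,\Gamma(u-w)\rangle.
$$

The diameter of $K$ is $o(1)$. As in the proof of Lemma 4, $U(y)=\rho+o(1)$ for each unit $y$. Since $U$ is a support function in a space of fixed dimension, a finite net gives $\sup_{|y|=1}|U(y)-\rho|=o(1+\rho)$.

Up to an event of vanishing probability, our event is therefore $|\Gamma w|\le\rho$. Here $|\Gamma w|/\sin\theta$ has the $\chi_{2j}$ law and is independent of $(\rho,\theta)$. Put $\Lambda=\rho^2/(2\sin^2\theta)$. Then (12) becomes

$$
\mathsf P[\operatorname{Poisson}(\Lambda)\ge j]=\mathsf P[\chi^2_{2j}\le2\Lambda]\to r^{2j}.
$$

Thus a mixed Poisson variable converges to a geometric one. Passing to generating functions, we get

$$
\mathsf Ee^{-x\Lambda}\to\Bigl(1+\frac{xr^2}{1-r^2}\Bigr)^{-1},\qquad0\le x\le1.
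$$

Hence $\Lambda$ converges in law to $\mathcal Er^2/(1-r^2)$, which proves (16).

The means converge because $q/d$ is bounded. To compute $\mathsf E\Psi_{\theta_\tau}(R)=\int_0^\infty\mathsf P[R>x]\,d\Psi_{\theta_\tau}(x)$, substitute $x=yr\sin\theta_\tau/\sin\psi_\tau$ and use $r\cos\theta_\tau=\cos\psi_\tau$. The result is

$$
n_3^\tau\,\mathsf E\Psi_{\theta_\tau}(R)=n_3^\tau\,\frac{r\sin\theta_\tau}{\sin\psi_\tau}\cdot\frac{\pi-\psi_\tau}{\pi-\theta_\tau}=\frac{(1-\tau)(\pi-\psi_\tau)}{\pi p(\psi_\tau)}.
$$

Adding $n_1^\tau$ gives the stated mean. ∎

The mean strictly decreases to $1$ as $\tau$ increases to $1/2$, so the profile is not separable. A longer sample does not remove this effect in the layers with $m$ of order $d$, which are the ones that matter in Theorem 5. Indeed, for fixed $\tau<1/2$ the mean does not depend on $\alpha$, whereas (11) gives

$$
\beta=n_2^\tau+\frac{\tau}{1-2\tau}\,\theta_\tau\cot\theta_\tau\ \longrightarrow\ n_2^\tau+\frac{\tau}{1-2\tau}\qquad(\alpha\to\infty). \tag{17}
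$$

For example, $\tau=0.2$ corresponds to the layer $m\approx0.64d$, where the mean connectivity is about $1.91d$.

**Remark.** Let $\beta\to\infty$ with $\beta\le\alpha/2$. The equality in (17) forces $\tau\to1/2$. Then $r\sin\theta_\tau\sim1/\alpha$ and $r\cos\theta_\tau\to0$, so the law (16) tends to that of $1/2+\sqrt{\mathcal E/\pi}$. This limit has mean $1$ and does not depend on the layer. Both experimental observations of [1] therefore hold asymptotically in the high layers.

## CONCLUSIONS

We have determined the expected splitting and similarity profile of Gaussian linear classifiers on two scales. On the exponential scale it is described by (14), which gives the exact rate (15) of the connectivity bound. Within a layer, connectivity has the limit law of Theorem 6. Neither separability nor the mean connectivity suffices to evaluate the bound.

Two limitations remain. First, the results concern expectations over a Gaussian sample. These expectations bound the probability of overfitting under independent sampling, but the profile of a typical individual sample may have a smaller rate. Second, we have evaluated $\mathsf EB_\varepsilon$ and not $\mathsf EQ_\varepsilon$. The size of the gap between them is open.
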